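# Reachability in MEC-Free MDPs Reduces to Discounted Rewards in Polynomial Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Chang and Bansal learn *reachability* on Markov decision processes (MDPs) without non-terminal *maximal end components* (MECs) by running Q-learning with no discount. Their motivation is that reachability cannot be translated into discounted rewards. We show that on the same fragment an exact translation exists, provided it may build a new MDP around the simulator and may either query any state or reset within an episode. For any prescribed rational discount factor, we construct one discounted MDP of *polynomial size* whose optimal actions, at a copy of each original state, are precisely the optimal actions for reachability. The construction is randomized and uses no information about the transition probabilities. With high probability it is correct for all of them at once.

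Values behave differently. With $n$ states and $k$ actions per state, a reduction that always returns the reachability probability as a ratio of affine combinations of discounted values needs $nk^n$ states. This is tight up to a polynomial factor.

## 1 Introduction

Much of the theory of reinforcement learning (RL) is written for discounted rewards. A specification that can be translated into such rewards inherits that theory, including the convergence of Q-learning (Watkins and Dayan 1992). For reachability, the usual translations are correct only when a parameter passes a threshold that depends on the unknown transition probabilities (Hahn et al. 2019).

Chang and Bansal (2026) avoid the threshold by removing the discount. Their algorithm QUASAR converges to the optimal values, and eventually outputs optimal policies, on every *no-EC* MDP. They argue that a direct analysis is unavoidable, because Alur et al. (2021) rule out an optimality-preserving translation into discounted rewards.

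That impossibility theorem concerns rewards attached to the unchanged MDP. A learner can also use its simulator to simulate a different MDP. Could a single such MDP, with discount $1/2$ and few states, solve reachability on the whole fragment? The obstacle is that expected hitting times on the fragment are unbounded, even for a fixed number of states. The effective horizon of the simulated MDP is fixed in advance.

We show that the answer is yes for policies and no for values.

1. **Optimal policies reduce in polynomial size (Theorem 1).** One discounted MDP, built without knowledge of the transition probabilities, has exactly the right optimal actions for every no-EC instance, including instances with ties. It needs a simulator that can be queried at any state, or reset within an episode.
2. **Optimal values need exponential size (Theorem 2).** Suppose the reachability probability must equal, on every no-EC instance, a fixed ratio of affine combinations of optimal discounted values. Then $nk^n$ states are necessary, and $k^n(nk)^{O(1)}$ suffice.

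Thus the policy guarantee of QUASAR can be obtained from unmodified discounted Q-learning with a polynomial-size table, while its value guarantee cannot be obtained from such a table by such a read-out. These results concern expressiveness. The polynomial is large, the action gaps are tiny, and nothing is claimed about approximately optimal policies.

## 2 Preliminaries and Problem Setup

### 2.1 Preliminaries

**Markov decision processes.** An MDP has a set $S$ of $n$ non-terminal states, an initial state $s_0\in S$, a target $\top$ and a sink $\bot$. Let $E=\{(s,a):s\in S,\ a\in A(s)\}$ and $m=|E|$. The state of a pair $i\in E$ is $s_i$. These data form the *shape* of the MDP.

A *kernel* $P$ gives the transition probabilities $P(t\mid i)$. We write $P_i$ for the row $P(\cdot\mid i)$ restricted to $S$. A *policy* $\pi$ is a set of pairs, one per state, and $P_\pi$ is the matrix of its rows. The probabilities of reaching $\top$ are $V^\pi$ and $Q^\pi$, with optima $V^*$ and $Q^*$. A pair is *optimal* if $Q^*(i)=V^*(s_i)$. Norms are maximum norms and the induced matrix norms.

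**End components.** A kernel is *no-EC* if no end component contains a non-terminal state. Equivalently, every policy terminates almost surely. Let $T\ge 1$ be the largest expected time to termination. Then
$$\|(I-P_\pi)^{-1}\|\le T<\infty,\qquad D_\pi:=\det(I-P_\pi)>0,$$
and a policy is optimal from every state exactly when all its pairs are optimal.

**Reinforcement learning.** The learner knows the shape. It has a simulator that, given $i\in E$, returns a sample from $P(\cdot\mid i)$. Section 4.4 treats simulators that offer only steps and resets.

### 2.2 Problem Setup

**Definition 1 (Reduction).** A *reduction* for a shape is a finite discounted MDP $\bar M(P)$ whose states, actions, initial state, state-action rewards and discount $\gamma\in(0,1)$ do not depend on $P$. Each of its transitions is sampled by a fixed procedure that uses coin flips and at most one simulator call. Its *size* is its number of state-action pairs.

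The transition probabilities of $\bar M(P)$ are therefore affine in $P$. We write $\bar Q^*$ for its optimal Q-values. We ask how small a reduction can be if it must reveal the optimal actions, or the optimal value, for every no-EC kernel.

The no-EC assumption is needed, by a variant of the example of Alur et al. Take one state with two actions. The first reaches $\top$ with probability $\varepsilon$ and otherwise loops. The second moves to $\top$ or $\bot$ with equal probability. By continuity, some deterministic policy of $\bar M$ is optimal both at $\varepsilon=0$ and at some $\varepsilon>0$. No policy of the original MDP is optimal in both cases.

### 2.3 Related Work

Alur et al. (2021) introduced sampling-based reductions. They exclude discounted reward machines on the unchanged MDP, and also sampling-based reductions that preserve approximate optimality. Ours is of neither kind. Unlike their step-wise reductions, it may restart the simulator within an episode. Le et al. (2024) give an exact translation into *average* rewards. The Hoffman–Veinott transformation (Veinott 1969) turns a no-EC MDP into a discounted one, but its weights and discount depend on $P$.

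The link between straight-line programs and finite-horizon MDPs appears in Balaji et al. (2019). Hertrich and Sering (2021) study optimization by branch-free max-affine programs. A recent preprint (arXiv:2612.21167) obtains such programs of polynomial size for integral polytopes that admit efficient optimization. There the objective varies over a fixed polytope, whereas our unknown is the constraint matrix. Our treatment of ties follows the correct test sequences of Heintz and Schnorr (1980). Action elimination follows Tardos (1986) and Ye (2011).

The construction uses a planner whose running time is independent of the numerical data. Such planners have their own literature, for example Ye (2011) for fixed discounts and Post and Ye (2015) for deterministic MDPs. See arXiv:2612.34243 for a barrier to one approach. We need a planner of a special algebraic form, so Appendix A builds one from scratch. It borrows bound rescaling from Chubanov (2015), the counting of irreversible events from Vavasis and Ye (1996), a lemma of Goemans (see Radzik 1998), and parametric search from Megiddo (1979).

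## 3 Construction

**Theorem 1 (Policies).** *For every shape and every rational $\gamma\in(0,1)$ there is a reduction of size $m^{O(1)}$ with discount $\gamma$ and the following property. It contains a copy $\bar s$ of each $s\in S$, with action set $A(s)$, and for every no-EC kernel $P$,*
$$\operatorname*{arg\,max}_{a\in A(s)}\bar Q^*(\bar s,a)=\operatorname*{arg\,max}_{a\in A(s)}Q^*(s,a)\qquad\text{for all }s\in S.$$
*Its initial state moves to a uniformly random copy, and it is acyclic apart from a sink. A randomized polynomial-time algorithm, given only the shape and $\gamma$, outputs such a reduction with probability at least $1-2^{-m}$.*

We first give an algorithm that finds the suboptimal pairs by testing signs of polynomials. Section 4 removes its branching and turns the result into an MDP.

**Programs.** A *program* is a sequence of real registers starting with $v_0=1$. Each later register is computed from earlier ones as
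$$\alpha v+\beta v'\quad(\alpha,\beta\in\mathbb Q),\qquad P(t\mid i)\,v,\qquad\text{or}\qquad\max(v,v').$$
Replacing $v_0$ by $y\ge0$ multiplies every register by $y$. So if a program computes $h(P)$, two copies of it multiply any register $v$ by $h(P)$: run them on $\max(v,0)$ and $\max(-v,0)$, and subtract.

**Sign algorithms.** An *explicit polynomial* is one written as the top-left entry of a product of matrices whose entries are affine forms with rational coefficients. Sums, products, determinants and substitutions of explicit polynomials can be put in this form in polynomial time (for determinants, see Berkowitz 1984). We nest these operations only to constant depth. An *explicit fraction* is a quotient of two explicit polynomials.

A *sign algorithm* is a deterministic Turing machine, clocked to run in time $m^{O(1)}$, with a real input vector of dimension $m^{O(1)}$. It accesses this vector only by writing an explicit polynomial and receiving its sign in $\{-,0,+\}$. It may *emit* elements of $E$ as it runs.

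**Cost problems.** Suppose the pairs carry real costs $c_i$ and every policy terminates. The least expected total cost $J$ is the unique solution of $J(s)=\min_{i:s_i=s}(c_i+P_iJ)$. The *slack* of $i$ is
$$\sigma_i=c_i+P_iJ-J(s_i)\ge0.$$

**Proposition 1 (Planner).** *There is a sign algorithm that, given real costs and strictly positive rows $P_i\in\mathbb R^S$ with sums below $1$, outputs a policy of least total cost from every state.*

The proof is in Appendix A.

**The elimination algorithm.** Put $p_0=0$ and
$$p_{k+1}(s)=\min_{i:s_i=s}\,(1-P_i\mathbf 1+P_ip_k).$$
Then $p=\min_s p_n(s)$ is the least probability of terminating within $n$ steps. For a no-EC kernel, the zero set of $p_k$ shrinks strictly until it is empty, since a stable nonempty zero set would contain an end component. Hence $p>0$ and $T\le n/p$. The number $\delta=p^2/(100n^2)$ is computed by a polynomial-length program and satisfies
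$$0<\delta\le 1/(100T^2).\tag{1}$$

> **Algorithm 1.** The real inputs are $u=(P,\delta)$ and $z=(Z,Z')$, with $Z\in(0,1)^{E\times S}$ and $Z'\in(0,1)^{E\times E}$.
>
> Set $B=E$. While $|B|>n$:
> 1. Take the first policy $\pi\subseteq B$. Put $c_i=D_\pi\,(V^\pi(s_i)-Q^\pi(i))$ for $i\in B$.
> 2. Put $P'_i=(1-\frac\delta2)P_i+\frac{\delta}{2n}Z_i$ for $i\in B$, and $c'=c+\frac\delta m Z'_{B\times B}\,c$.
> 3. Solve the cost problem $(P',c')$ on $B$ by Proposition 1. Find a pair $i$ of largest slack $\sigma'_i$.
> 4. If $\sigma'_i=0$, stop. Otherwise emit $i$ and delete it from $B$.

By Cramer's rule, $c_i$ is an explicit polynomial in $P$, and the slacks are explicit fractions in $(P',c')$. So Algorithm 1 is a sign algorithm. Each of its queries is a polynomial in the current $(P',c')$.

## 4 Proof of Correctness

### 4.1 Programs as Discounted MDPs

**Lemma 1.** *Given a program and a rational $\gamma\in(0,1)$, one can build in polynomial time a reduction, of size linear in the number of registers, in which every register is a fixed linear combination of optimal values. Given registers $(G_i)_{i\in E}$, one can add $O(m^2)$ pairs, including copies $\bar s$ whose optimal actions are $\arg\min_aG_{s,a}$.*

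*Proof.* Represent each register as a difference $v=v^+-v^-$ of two registers computed with nonnegative coefficients only. This is immediate for the first two instructions. For the third, use
$$\max(v,\tilde v)=\max(v^++\tilde v^-,\ \tilde v^++v^-)-(v^-+\tilde v^-).$$
For each $s$, append the instruction $\max_aH_{s,a}$, where
$$H_{s,a}=G^-_{s,a}+\sum_{a'\ne a}G^+_{s,a'}=\sum_{a'}G^+_{s,a'}-G_{s,a}.$$

Let $w_0=1,w_1,w_2,\dots$ be the resulting registers. Choose a rational $0<\kappa\le\gamma$ with $\kappa(\alpha+\beta)\le\gamma$ for every linear instruction. Create one state per register. State $0$ pays reward $1$ and moves to a sink. All other rewards are $0$, and all unassigned probability goes to the sink.

- If $w_k=\alpha w_j+\beta w_l$, state $k$ moves to $j$ with probability $\alpha\kappa^{k-j}/\gamma$ and to $l$ with probability $\beta\kappa^{k-l}/\gamma$.
- If $w_k=P(t\mid i)w_j$, state $k$ calls the simulator on $i$. If the answer is $t$, it moves to $j$ with probability $\kappa^{k-j}/\gamma$.
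- If $w_k$ is a maximum, state $k$ has one action for each argument $w_j$. That action moves to $j$ with probability $\kappa^{k-j}/\gamma$.

By induction, state $k$ has optimal value $\kappa^kw_k$. Let $\bar s$ be the state of $\max_aH_{s,a}$, and add the initial state. ∎

### 4.2 Sign Algorithms as Programs

A program is continuous in $P$, so it cannot store the outcome of a comparison as a bit. It can store that bit multiplied by a number that vanishes when the comparison is tied.

**Lemma 2 (Removing branches).** *Suppose the real inputs of a sign algorithm lie in $[-1,1]$ and are computed by polynomial-length programs. One can build in polynomial time a program with registers $G_i\ge0$ such that $G_i>0$ exactly when the algorithm emits $i$ before receiving any answer $0$.*

*Proof.* Unroll the machine into a polynomial-size Boolean circuit with a sequence of query gates. The answer to a query $q$ is the bit $[q>0]$. After clearing denominators and padding, each query is a product of $L$ matrices of order $L$ with $L$-bit integer coefficients, where $L=m^{O(1)}$. Unused gates query the constant $1$.

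We keep a register $y\ge0$, initially $1$, and a register $yb$ for every wire $b$ evaluated so far. Negation is $y-yb$, and conjunction is a minimum. If $|v|\le Cy$, we can multiply $v$ by a wire, because
$$vb=\max\bigl(-C\,yb,\ \min(v,\ C\,yb)\bigr).\tag{2}$$

To evaluate a query $q$, push the vector $(y,0,\dots,0)$ through its matrices. Multiplication by a real input was described in Section 3. Multiplication by a coefficient uses (2) on its binary digits. All intermediate numbers are at most $Cy$ in absolute value, for a fixed $C=2^{m^{O(1)}}$. This produces $yq$.

Now replace $y$ by $y'=|yq|$. The answer wire is represented by $\max(yq,0)=y'[q>0]$. Each old wire is updated by (2) with $v=y'$.

Thus $y$ is the product of the absolute values of the queries so far. It is positive until the first answer $0$, and zero afterwards. Let $G_i$ be the sum, over all time steps, of the current register $y\cdot[\text{the machine emits }i\text{ now}]$. ∎

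A single tie erases the rest of this computation. The auxiliary input $z$ lets us avoid ties for all $P$ simultaneously. Call a query $q(u,z)$ *degenerate at $u$* if $q$ is a nonzero polynomial but $q(u,\cdot)$ is the zero polynomial.

**Lemma 3 (Removing ties).** *Consider a sign algorithm with input $(u,z)$, where $z\in(0,1)^e$ and $u=u(P)\in[-1,1]^d$ is computed by polynomial-length programs. In randomized polynomial time one can build a program with registers $G_i\ge0$ such that, with probability at least $1-2^{-m}$, the following hold for all $P$ and $i$.*

*(a) If $G_i>0$, the algorithm emits $i$ for some $z$.*

*(b) If, for every $z$, it emits $i$ before making any query degenerate at $u$, then $G_i>0$.*

*Proof.* For some $L=m^{O(1)}$ with $L\ge m$, all possible queries belong to a set $\mathcal Q$ of at most $2^L$ polynomials of degree at most $L$. Let $\Omega\subset(0,1)$ be a grid of $2^{4L}$ equally spaced rationals. We use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $L$ vanishes at a random grid point with probability at most $L/|\Omega|$.

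Draw a point of $\Omega^{d+e}$. With probability at least $1-2^{-2L}$, no nonzero member of $\mathcal Q$ vanishes there. The machine can then recognize identically zero queries by evaluating them at this point. Modify it to answer those queries itself.

Call $z\in\Omega^e$ *bad for $u$* if $q(u,z)=0$ for some $q\in\mathcal Q$ with $q(u,\cdot)\not\equiv0$. For each $u$, at most half the grid is bad. The bad set is determined by which of the polynomials $q(\cdot,z)$, for $(q,z)\in\mathcal Q\times\Omega^e$, vanish at $u$. Indeed, $q(u,\cdot)\equiv0$ exactly when it vanishes on the whole grid.

Any $M$ polynomials of degree at most $L$ in $d$ variables have at most $\binom{ML+d}{d}$ zero patterns (Rónyai, Babai and Ganapathy 2001). Here $M\le2^{L+4Le}$, so there are only $2^{m^{O(1)}}$ different bad sets. By a union bound, $m^{O(1)}$ random grid points include a non-bad point for every $u$, except with probability $2^{-m-1}$.

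Apply Lemma 2 once for each sampled $z$, and add the outputs. Part (a) is immediate. At a non-bad point only a degenerate query can receive the answer $0$, which gives (b). ∎

### 4.3 Elimination under Perturbation

**Lemma 4.** *For every no-EC kernel and every $z$, Algorithm 1 emits exactly the suboptimal pairs. It emits all of them before making any query degenerate at $u$.*

*Proof.* Assume inductively that $B$ contains all optimal pairs. Substitution shows that the unperturbed problem $(P,c)$ on $B$ has
$$J=D_\pi(V^\pi-V^*),\qquad\sigma_i=D_\pi\,(V^*(s_i)-Q^*(i)).$$
So $\sigma_i>0$ exactly when $i$ is suboptimal. Since $c$ vanishes on $\pi$, we have $\sigma_\pi=-(I-P_\pi)J$. Therefore
$$\|J\|\le T\|\sigma\|,\qquad\|c\|\le\|\sigma\|+2\|J\|\le3T\|\sigma\|.$$
If $\sigma=0$, no suboptimal pair remains. Then $c=c'=0$ and the algorithm stops.

Suppose $\sigma\ne0$. The rows of $P'$ are positive and have sums below $1$. Also $\|P'-P\|\le\delta$ and $\|c'-c\|\le\delta\|c\|$. By (1), $\|(I-P'_\rho)^{-1}\|\le2T$ for every policy $\rho$. Write
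$$c'_i+P'_iJ-J(s_i)=\sigma_i+\epsilon_i,\qquad\text{where }\|\epsilon\|\le4\delta T\|\sigma\|.$$
The perturbed cost of $\rho$ is $J+(I-P'_\rho)^{-1}(\sigma+\epsilon)_\rho$. Here $\sigma_\rho\ge0$, with equality for some $\rho$. So the perturbed optimum $J'$ satisfies $\|J'-J\|\le8\delta T^2\|\sigma\|$, and
$$\|\sigma'-\sigma\|\le\|\epsilon\|+2\|J'-J\|\le20\delta T^2\|\sigma\|\le\|\sigma\|/5.$$
A pair maximizing $\sigma'$ thus has $\sigma'_i>0$ and $\sigma_i\ge\frac35\|\sigma\|>0$. The round emits a suboptimal pair, and the induction continues.

In such a round $c\ne0$, because $c=0$ would force $\sigma=0$. As $\delta>0$, the affine map $z\mapsto(P',c')$, extended to all real $z$, is onto $\mathbb R^{B\times S}\times\mathbb R^B$. A polynomial in $(P',c')$ that vanishes for all $z$ is therefore identically zero. Hence no query of the round is degenerate. ∎

*Proof of Theorem 1.* Apply Lemma 3 to Algorithm 1. By Lemma 4, for every no-EC kernel, $G_i$ is zero on optimal pairs and positive on suboptimal pairs. Every state has an optimal pair, so $\arg\min_aG_{s,a}$ is its set of optimal actions. Apply Lemma 1. ∎

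### 4.4 From the Reduction to the Asymptotic Guarantee

**Corollary 1.** *For a no-EC kernel $P$, run classical discounted Q-learning on the reduction of Theorem 1, updating every pair infinitely often with Robbins–Monro step sizes. Almost surely, from some time on, the greedy actions at the copies $\bar s$ form an optimal reachability policy.*

*Proof.* The iterates converge to $\bar Q^*$ almost surely (Watkins and Dayan 1992). There are finitely many pairs, so eventually only optimal actions are greedy. ∎

**Steps and resets suffice.** Assume, as Chang and Bansal do, that all states are reachable from $s_0$. A *tour ending at $s$* treats the states of $S$ in turn, with $s$ last. For each state it resets the simulator and plays uniformly random actions until that state appears. If it does not appear within $n$ steps, the tour moves to the sink.

The discounted success probability $\theta(P)$ of a tour is a product of $n$ positive factors and does not depend on $s$. In Lemma 1, insert $k-j$ tours into every move from $k$ to $j$. If the move calls the simulator on a pair $i$, put the tours first and end them at $s_i$. State $k$ now has value $(\kappa\theta)^kw_k$. The optimal actions are unchanged, and the size remains polynomial.

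## 5 A Lower Bound for Values

A reduction *recovers values* if there are fixed affine combinations $U(P)$ and $W(P)$ of its optimal state values such that, for every no-EC kernel,
$$W(P)\ne0\qquad\text{and}\qquad V^*(s_0)=U(P)/W(P).$$
This allows the reduction to rescale the answer by an unknown factor that it also measures.

**Theorem 2 (Values).** *For the shape with $n$ non-terminal states and $k$ actions at each, every reduction that recovers values has at least $nk^n$ states. There is one of size $k^n(nk)^{O(1)}$.*

The idea is to look at kernels where all policies tie. There, one polynomial must absorb the denominators of all $k^n$ policies.

*Proof.* Parametrize kernels by the matrix $X$ with rows $P_i$ and a vector $r\in\mathbb R^E$, through
$$\tau=\mathbf 1-X\mathbf 1,\qquad P(\top\mid i)=\tau_i/2+r_i,\qquad P(\bot\mid i)=\tau_i/2-r_i.$$
The open set where $X>0$ and $|r_i|<\tau_i/2$ consists of no-EC kernels. On it,
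$$V^\pi(s_0)=\tfrac12+N_\pi/D_\pi,\qquad N_\pi=\bigl(\operatorname{adj}(I-X_\pi)\,r_\pi\bigr)(s_0).$$
Replace $U$ by $U-W/2$.

Let the reduction have $\bar n$ states. For each of its deterministic policies $\rho$, let $\bar P_\rho$ be the transition matrix and put $\Delta_\rho=\det(I-\gamma\bar P_\rho)$. This polynomial is positive at every kernel. Wherever $\rho$ is optimal from all states, Cramer's rule gives $U=U_\rho/\Delta_\rho$ and $W=W_\rho/\Delta_\rho$, with polynomials $U_\rho,W_\rho$ of degree at most $\bar n$.

Call a point *generic* if its coordinates are algebraically independent over the countable field generated by the coefficients of these polynomials. Fix a generic $X^0>0$ with row sums below $1$. Let $\rho_0$ be optimal at $(X^0,0)$.

Fix a policy $\pi$. At $X^0$, the vectors $r$ for which $\pi$ is the unique optimal policy form an open set with $0$ in its closure: take $r$ zero on $\pi$ and slightly negative elsewhere. Choose $r^j\to0$ in this set with each $(X^0,r^j)$ generic. Some $\rho$ is optimal for infinitely many $j$, and by continuity also at $(X^0,0)$. Genericity turns the resulting equalities into polynomial identities:
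$$U_\rho D_\pi=W_\rho N_\pi,\tag{3}$$
$$W_\rho(X,0)\,\Delta_{\rho_0}(X,0)=W_{\rho_0}(X,0)\,\Delta_\rho(X,0).\tag{4}$$

Up to an affine change of variables, $D_\pi$ is the determinant of an $n\times n$ matrix of indeterminates. So it is irreducible of degree $n$. It does not divide $N_\pi$, which is nonzero and has degree $n-1$ in $X$. By (3), it divides $W_\rho$.

Nor does $D_\pi$ divide $\Delta_\rho(X,0)$. Indeed, at the kernel where every action is a self-loop we have $r=0$, $D_\pi=0$ and $\Delta_\rho>0$. By (4), $D_\pi$ divides $W_{\rho_0}(X,0)$.

This last polynomial does not depend on $\pi$, and it is nonzero because $W(X^0,0)\ne0$. The $k^n$ polynomials $D_\pi$ involve different sets of variables, so they are distinct irreducible factors. Comparing degrees gives $\bar n\ge nk^n$.

For the upper bound, start with $(U,W)=(0,1)$. For each policy $\pi$ in turn, set
$$(U,W)\leftarrow\bigl(\max\{UD_\pi,\ W\cdot D_\pi V^\pi(s_0)\},\ WD_\pi\bigr).$$
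Both $D_\pi$ and $D_\pi V^\pi(s_0)$ are explicit polynomials, so each update takes $(nk)^{O(1)}$ registers. At the end, $W>0$ and $U/W=\max_\pi V^\pi(s_0)$. Apply Lemma 1. ∎

## 6 Conclusion

On no-EC MDPs, with a simulator that can be restarted, optimal reachability actions are the optimal actions of one polynomial-size discounted MDP that is fixed before the dynamics are seen. Reading off the optimal value as a ratio of affine combinations requires exponential size. We leave open the least possible exponent in Theorem 1, and whether its construction can be made deterministic.

## A Planner Proof

This appendix proves Proposition 1. Here $m\ge2$ is an upper bound on the number of pairs, and $\Gamma=m^2$.

### A.1 Circulations

Let $\tau_i=1-P_i\mathbf 1$ and $R(t\mid i)=P(t\mid i)+\tau_i/n$. The rows of $R$ are strictly positive distributions on $S$. Let $\mathcal C$ be the space of all $x\in\mathbb R^E$ with
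$$\sum_{i:s_i=t}x_i=\sum_ix_iR(t\mid i)\qquad(t\in S).\tag{5}$$
A *circulation* is a nonnegative element of $\mathcal C$.

The circulations supported on a policy $\pi$ are the nonnegative multiples of $x^\pi=\frac1n\mathbf 1^{\mathsf T}(I-P_\pi)^{-1}$, extended by zeros. This vector is positive on $\pi$, and its entries are explicit fractions in $P$. It satisfies $\tau\cdot x^\pi=1$. Moreover, $c\cdot x^\pi$ is the total cost of $\pi$ averaged over starting states.

Every circulation is a sum of at most $m$ such multiples. Indeed, a nonzero circulation has mass at every state, so its support contains a policy $\pi$. Subtracting the largest possible multiple of $x^\pi$ shrinks the support.

### A.2 Capped Circulations

For caps $b\in\mathbb R^E_{>0}$, let $M_i=\max\{x_i:x\text{ a circulation},\ x\le b\}$. This number is positive.

**Lemma 5.** *There is $K=2^{m^{O(1)}}$ with the following property. Given $b$ and $i$, one can find in polynomially many steps a policy $\pi$ such that some multiple $x\le b$ of $x^\pi$ has $x_i\ge M_i/K$. Every real number compared is a single cap times a monomial in $\Gamma$ and the entries of $R$, with polynomially bounded integer exponents.*

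*Proof.* We first approximate the vector $M$. For $x>0$, draw an arc $s_j\to t$ of weight $x_jR(t\mid j)$ for each pair $j$ and state $t$. There are at most $\Gamma$ arcs. Write $\mathrm{in}_x(U)$ and $\mathrm{out}_x(U)$ for the total weights entering and leaving $U\subset S$. They are equal when $x$ is a circulation.

Let $\omega(t,s)$ be the largest $\omega$ such that some path from $t$ to $s$ uses only arcs of weight at least $\omega$. Set $\omega(s,s)=\infty$. Starting from $x=b$, iterate
$$x'_j=\min\Bigl\{x_j,\ \min_t\frac{\Gamma\,\omega(t,s_j)}{R(t\mid j)}\Bigr\}.$$
Put $\Lambda=\max_jx_j/x'_j$. We claim that at every step
$$x/(\Gamma^2\Lambda)^n\le M\le x.\tag{6}$$

*Upper bound.* Let $y\le x$ be a circulation, and let $t\ne s_j$. The set $U$ reachable from $t$ by arcs of weight above $\omega(t,s_j)$ omits $s_j$. Hence
$$y_jR(t\mid j)\le\mathrm{in}_y(U)=\mathrm{out}_y(U)\le\Gamma\,\omega(t,s_j).$$
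So $y\le x'$, and $M\le x$ follows by induction.

*Lower bound.* By the definition of $\Lambda$, an arc of weight $w$ has a return path whose arcs all have weight at least $w/(\Gamma\Lambda)$. Therefore $\mathrm{in}_x(U)\le\Gamma^2\Lambda\,\mathrm{out}_x(U)$ for all $U$.

Let $h>0$ be a stationary vector of the irreducible continuous-time chain whose rates are the arc weights. Normalize and sort it so that $1=h_1\ge\dots\ge h_n$. Then $y_j=h(s_j)x_j$ is a circulation with $y\le b$. For the set $U$ of the first $k<n$ states,
$$h_k\,\mathrm{out}_x(U)\le\mathrm{out}_y(U)=\mathrm{in}_y(U)\le h_{k+1}\Gamma^2\Lambda\,\mathrm{out}_x(U).$$
Thus $h_n\ge(\Gamma^2\Lambda)^{-n}$, which proves (6).

*Number of iterations.* Stop as soon as $\Lambda\le\Gamma^2$. By (6), $x$ then approximates $M$ within a factor $K_0=\Gamma^{4n}$. At an earlier step $k$, the potential $\Phi_k=\sum_j\log(x^k_j/M_j)$ satisfies
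$$\log\Lambda_k\le\Phi_k-\Phi_{k+1}\le\Phi_k\le2\Gamma\log\Lambda_k.$$
So $\Phi_{k+1}\le(1-\frac1{2\Gamma})\Phi_k$. With $r=\lceil2\Gamma\ln(4\Gamma)\rceil$, it follows that $\log\Lambda_{k+r}\le\frac12\log\Lambda_k$.

Suppose the iteration runs for $Nr$ steps without stopping. The $N$ positive numbers $\log\Lambda_0,\log\Lambda_r,\dots,\log\Lambda_{(N-1)r}$ then have $2^N$ distinct subset sums.

On the other hand, each $x^k_j$ is one cap times at most $3k$ factors of the form $\Gamma$ or $R(t\mid j')^{\pm1}$. So every subset sum is an integer combination of at most $d=m+mn+1$ fixed logarithms, with coefficients at most $6N^2r$ in absolute value. Hence $2^N\le(12N^2r+1)^d$, and $N=O(d\log(dr))$.

*Finding a policy.* Treat the states in turn. At each state, try every action as the only one and approximate the resulting $M_i$, which is $0$ if $i$ was removed. Keep the action with the largest approximation.

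By the decomposition in A.1, some action retains a $1/m$ fraction of $M_i$. The chosen action therefore retains a $1/(mK_0)$ fraction. Take $K=(mK_0)^n$. ∎

### A.3 Testing Positivity

Call $c$ *positive* if $c\cdot x^\pi>0$ for all policies $\pi$. Equivalently, the convex set
$$Y=\{x\text{ a circulation}:c\cdot x\le1\}$$
is bounded.

**Lemma 6.** *A sign algorithm decides whether $c$ is positive, using only queries of degree at most one in $c$.*

*Proof.* The algorithm keeps a nondecreasing vector $\ell>0$. Each entry has the form $\ell_i=2^kx_i^\pi/(c\cdot x^\pi)$ and is stored as the pair $(k,\pi)$. The invariant is:
$$\text{for each }i\text{ there is }y^i\in Y\text{ with }y^i\le4\ell\text{ and }y^i_i\ge\ell_i.\tag{7}$$

If $c$ is positive, Farkas' lemma gives $\nu\ge0$ with $\nu\cdot x=c\cdot x$ for all $x\in\mathcal C$. We fix one such $\nu$ for the analysis only. By (7),
$$\nu_i\ell_i\le1.\tag{8}$$

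**Absorbing a policy $\pi$.** If $c\cdot x^\pi\le0$, answer "no". Otherwise replace $\ell$ by the entrywise maximum of $\ell$ and $x^\pi/(c\cdot x^\pi)$. This preserves (7). To initialize, start from $0$ and absorb at most $m$ policies that together use every pair.

**Doubling.** This operation either answers correctly, or doubles one entry of $\ell$ and preserves (7).

Write (5) in the variables $\xi_i=x_i/\ell_i$. Perform Gaussian elimination row by row, skipping zero rows and pivoting on an entry of largest absolute value in the current row. Let $\mathcal I$ be the set of non-pivot columns. Back substitution parametrizes $\mathcal C$ as $\xi=N\zeta$, where $\zeta=\xi_{\mathcal I}$ and $|N_{ij}|\le2^n$.

Let $\chi^j\in\mathcal C$ be the vector whose restriction to $\mathcal I$ is the $j$-th unit vector. Then
$$N_{ij}=\chi^j_i\,\ell_j/\ell_i,\qquad c\cdot x=f\cdot\zeta,\qquad f_j=\ell_j\,(c\cdot\chi^j).$$
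If $c$ is positive, then $f_j=\sum_i\nu_i\ell_iN_{ij}$, so $|f_j|\le m2^n$ by (8). Answer "no" if this bound fails.

Let $\varepsilon=1/(16m)$. By binary search, find rational $\tilde N,\tilde f$ whose entries are within $\varepsilon/(4m)$ of those of $N,f$. Define
$$\mathcal K=\{\zeta:0\le N\zeta\le4,\ f\cdot\zeta\le1\}\subseteq[0,4]^{\mathcal I},$$
$$\tilde{\mathcal K}=\{\zeta\in[0,4]^{\mathcal I}:\varepsilon\le\tilde N\zeta\le4-\varepsilon,\ \tilde f\cdot\zeta\le1-\varepsilon\}.$$
On the box, rounding changes each linear form by at most $\varepsilon$. So $\tilde{\mathcal K}\subseteq\mathcal K$.

The point $\zeta^0$ corresponding to $\frac1{2m}\sum_iy^i$ satisfies every constraint of $\mathcal K$ with margin at least $1/(2m)=8\varepsilon$. Hence $\frac34\mathcal K+\frac14\zeta^0\subseteq\tilde{\mathcal K}$.

Use polynomial-time rational linear programming to look for $i$ and $\zeta\in\tilde{\mathcal K}$ with $(\tilde N\zeta)_i\ge5/2$.

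- If they exist, then $(N\zeta)_i\ge2$. Doubling $\ell_i$ preserves (7).
- If they do not, then no point of $\mathcal K$ has any $(N\zeta)_i=4$. Since $Y$ is convex and contains $0$, it lies below $4\ell$. Answer "yes".

**Main loop.** Let $H=m\lceil\log_2(16m^2K)\rceil+1$. Run $m+1$ *epochs*. An epoch records $\ell^0=\ell$ and repeats the following steps $m+1$ times.

1. Put $F=\{i:\ell_i>2m\,\ell_i^0\}$. If $F$ contains a policy, absorb it and end the epoch.
2. Put $b_j=\ell^0_j$ for $j\notin F$, and $b_j=m\max\ell^0/\min R$ for $j\in F$. For each $i\in F$, absorb the policy that Lemma 5 gives for $b$ and $i$.
3. Perform $H$ doubling operations.

If no answer has been given at the end, answer "no".

The caps on $F$ in step 2 are redundant. Some state has no pair in $F$, and equation (5) at that state implies them from the other caps.

**Correctness.** Only the final "no" needs justification. Suppose $c$ is positive and no answer is given earlier. Call $i$ *settled* if $\nu_i\ell_i\ge1/(2m)$. A settled pair stays settled. By (8), no member of $F$ was settled at the start of the epoch. It suffices to show that each epoch settles a member of $F$, since $m+1$ epochs would then settle $m+1$ distinct pairs.

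If step 1 absorbs a policy $\pi\subseteq F$, then $y=x^\pi/(c\cdot x^\pi)\le\ell$ and $\sum_{j\in F}\nu_jy_j=1$. So a member of $F$ is settled.

Otherwise, suppose no member of $F$ is settled after step 2. Fix $i\in F$, and let $x\le b$ be the circulation from Lemma 5. Then $y=x/(c\cdot x)\le\ell$, so $\sum_{j\in F}\nu_jy_j\le1/2$. Consequently
$$\frac12\le\sum_{j\notin F}\frac{\nu_jx_j}{c\cdot x}\le\frac m{c\cdot x},\qquad\text{and so}\qquad\ell_i\ge y_i\ge\frac{M_i}{2mK}.$$

Suppose also that no new pair qualifies for $F$ by the end of step 3. At that time the witness in (7) satisfies $y^i_j\le8m\,\ell_j^0$ for all $j\notin F$. So $y^i/(8m)\le b$, and $\ell_i\le8mM_i$.

Each entry in $F$ was therefore doubled at most $\log_2(16m^2K)$ times in step 3. Each other entry was doubled at most $\log_2(2m)$ times. The total is less than $H$, a contradiction.

Thus, in each repetition, either a member of $F$ is settled or $F$ grows. It cannot grow $m+1$ times.

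**Form of the queries.** Each $1/\ell_i$ is positive and linear in $c$, with coefficients that are explicit fractions in $P$. An entry in column $j$ of the Gaussian elimination is $\ell_j$ times a ratio of minors of (5). The entries of $\chi^j$ are also such ratios.

So every test involving $c$ has one of three forms:

- the sign of $c\cdot x^\pi$;
- a comparison of $\alpha\ell_i$ with $\beta\ell_j$, possibly with entries of $\ell^0$;
- a comparison of $c\cdot\chi^j$ with $\alpha/\ell_j$.

Here $\alpha$ and $\beta$ are explicit fractions in $P$ alone. Dividing the second form by $\ell_i\ell_j$ makes it linear in $c$. The remaining denominators depend only on $P$, and we clear them after querying their signs. ∎

### A.4 Parametric Search

*Proof of Proposition 1.* Let $\lambda^*=\min_\pi c\cdot x^\pi$. Since $\tau\cdot x^\pi=1$, the vector $c-\lambda\tau$ is positive exactly when $\lambda<\lambda^*$.

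Simulate Lemma 6 on $c-\lambda\tau$ with $\lambda$ symbolic. Each query has the form $\alpha+\beta\lambda$, where $\alpha,\beta$ are explicit polynomials in $(P,c)$. If $\beta=0$, answer with the sign of $\alpha$. Otherwise let $\mu=-\alpha/\beta$ be its root. Decide whether $\mu<\lambda^*$ by running Lemma 6 on $\beta^2c+\alpha\beta\tau$. Answer with the sign of $\beta$ if so, and with the opposite sign if not.

Let $\mu^-$ be the largest root encountered below $\lambda^*$, or $-\infty$ if there is none. Let $\mu^+$ be the smallest of the other roots, or $+\infty$ if there is none. All answers are correct for every $\lambda\in(\mu^-,\mu^+)$. This interval contains numbers below $\lambda^*$, so the simulated run answers "yes". Then the whole interval lies below $\lambda^*$, which forces $\mu^+=\lambda^*$. We have obtained $\lambda^*$ as an explicit fraction.

Finally, go through the pairs once. Delete a pair whenever its state has another pair and the deletion leaves $\lambda^*$ unchanged. The remaining set contains a policy $\pi$ attaining $\lambda^*$. It equals $\pi$, since any other remaining pair would have been deleted at its turn.

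Some policy is optimal from all states simultaneously, and $\pi$ has the same cost averaged over starting states. Hence $\pi$ is optimal from every state. ∎
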